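# THE OPTIMAL PROBABILITY OF FAIRNESS IN ERROR-FREE ASYNCHRONOUS RATIONAL SECRET SHARING WITH FEW HONEST PLAYERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Moses and Pandu Rangan [1] use $k+1$ honest players for rational secret sharing over an asynchronous broadcast channel, and claim their strongest guarantee with probability $\frac{k+1}{n}$. We ask how large such a probability can be. We consider information theoretic $m$-out-of-$n$ schemes that never output a wrong value. All $n$ players are present, $h$ of them are honest, and the rest form coalitions of size at most $t<m$. The schedule is worst case, and a coalition may stop playing once it knows the secret.*

*We show that every such scheme is dominated by one in which the dealer ranks the sets of at most $t$ players and the secret is unmasked in stages. If coalitions may form after the shares are dealt, the best probability of fair reconstruction is exactly the largest density of a family of $h$-sets with no $\lceil n/t\rceil$ pairwise disjoint members. For $h=k+1\le n/2$, this is $\frac{k+1}{n}$ when $t\ge n/2$, by the Erdős–Ko–Rado theorem, and it is larger otherwise. If coalitions are fixed beforehand, the least failure probability is $(\Gamma(1+h/t)+o(1))(t/n)^{h/t}$ for fixed $h<t$ as $n\to\infty$.*

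*Our schemes achieve these guarantees in an exact Nash equilibrium of the game in which coalitions may withhold shares but not alter them.*

## 1. INTRODUCTION

### 1.1. Background

In $m$-out-of-$n$ secret sharing [2], any $m$ players can recover a secret and fewer learn nothing. Halpern and Teague [3] studied reconstruction by rational players, who want the secret and would rather not share it. Such a player has nothing to gain from the protocol once she knows the secret. On an asynchronous channel the others cannot even tell that she has left, because she might merely be slow.

One remedy, due to Ong, Parkes, Rosen and Vadhan [4], is to assume that a few players are honest, although the dealer does not know which. Moses and Pandu Rangan [1] apply this idea to coalitions. With $k+1$ honest players, they claim resilience to coalitions of size less than $k$. They also claim a strict equilibrium with probability $\frac{k+1}{n}$. This is the chance that their "short player", the one who can recognise the decisive game in advance, is honest.

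Is $\frac{k+1}{n}$ a feature of that protocol or of the problem? More generally, with what probability can $h$ honest players make reconstruction fair when a single coalition may outnumber them?

### 1.2. Our results

We study the probability that everyone learns the secret even though no coalition can be relied on after it knows the secret. This is our formalisation of the question, and it differs from the definition of strict equilibrium in [1]. The results concern schemes that never output a wrong value, under worst-case scheduling, with all $n$ players present and coalitions of size at most $t<m$.

**A normal form (Theorem 1).** However many rounds a scheme uses, each dealing of its shares induces a ranking of the sets of at most $t$ players. In any partition into such sets, the lowest ranked block can be left without the secret. Conversely, every ranking is realised by a scheme that fails in no other way.

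**Coalitions formed after the deal (Theorem 2).** The optimal probability is exactly $M/\binom nh$, where $M$ is the largest number of $h$-subsets of the players with no $\lceil n/t\rceil$ pairwise disjoint. This is the extremal function of the Erdős matching problem [12]. Three broadcast stages attain the optimum. For $h\le n/2$, the value $h/n$ is optimal precisely when $t\ge n/2$.

**Coalitions formed before the deal (Theorem 3).** For all $n>t\ge 2h$, the optimal failure probability is $(t/n)^{h/t}$ up to an absolute constant factor. For fixed $h<t$ it is asymptotic to $\Gamma(1+h/t)(t/n)^{h/t}$. In particular, a single honest player suffices against coalitions of any fixed size, with failure probability tending to zero.

**Incentives (Theorem 4).** When coalitions may withhold shares but not alter them, our schemes have an exact Nash equilibrium with the same fairness guarantees. The dealer need not know the utility values.

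### 1.3. Organization

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 gives the protocol and the normal form. Section 5 derives the optimal probabilities, and Section 6 treats utilities and false messages. Section 7 lists open problems. The lower bounds of Theorem 3 are proved in the appendix.

## 2. RELATED WORK

In [4], a small random set of honest players makes reconstruction fair with high probability. The equilibrium concept there is more refined than ours, but it concerns individual deviations. An early version treats certain coalitions in a simpler model, and general coalitions are left as future work.

In [1], the secret is hidden by a mask with threshold $k$, so the honest players can finish on their own. That paper also claims approximate resilience for coalitions of size $k$ to $m-1$, but the protocol as written does not have it. Any $k$ long players can reconstruct all masks and indicators from their own shares. In the true game they can collect the other first-stage shares and withhold theirs, and then the second stage never starts. Coalitions that outnumber the honest players therefore need a different construction. Ours extends the two-stage masking used in [1] and, earlier, by Asharov and Lindell [7].

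In [5] and [6], no honest players are needed. However, over non-simultaneous channels, a player whose partners fall silent outputs a candidate that may be wrong. The resulting incentive to mislead is studied in [7]. We follow [1] in allowing a player to output a value only when it is known to be the secret. Our impossibility results do not cover schemes that output guesses.

In [8], Desmedt and Slinko prove an impossibility result for asynchronous reconstruction without honest players. They use the observation, familiar from fair exchange [9], that a player learns nothing by sending a message. We apply it to overlapping sets of players to extract a ranking. We know of no earlier determination of the optimal probability of fairness against coalitions.

## 3. DEFINITIONS AND ASSUMPTIONS

The players are $[n]=\{1,\dots,n\}$. Throughout, $1\le t<m\le n$, $1\le h\le n$ and $q=\lceil n/t\rceil\ge2$. A set of players is *small* if it is nonempty and has at most $t$ members. The secret comes from a finite set, and at least two values have positive probability.

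### 3.1. Definitions

**Definition 3.1**: A *deal* is a possible outcome of the dealer's algorithm, consisting of the secret and the $n$ shares. The dealer's distribution is discrete. Each player's independent private coins are counted as part of her share.

**Definition 3.2**: A *run* is a sequence of events. An event either delivers a broadcast message to a player or *activates* a player. An activated player may broadcast a message and may produce her single, final output. Her action depends only on her share and the earlier events at that player. A *history* is a finite initial part of a run, together with the messages sent in it.

**Definition 3.3**: An *error-free $m$-out-of-$n$ scheme*, or simply a *scheme*, has three properties.

- The shares of fewer than $m$ players are independent of the secret.
- No player outputs a wrong value in any run.
- Any $m$ players who are activated infinitely often all output, provided every message is delivered.

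**Definition 3.4**: A deal is *consistent* with a history if the same events produce the same messages under that deal. A set $S$ is *informed* after a history if all consistent deals that give $S$ its actual shares have the same secret.

**Definition 3.5**: A *configuration* $(H,\pi)$ consists of a set $H$ of $h$ honest players and a partition $\pi$ of the other players into small sets, called *coalitions*. A run is *admissible* for $(H,\pi)$ if:

- every message is eventually delivered to every player;
- every honest player is activated infinitely often; and
- every coalition either becomes informed or has all its members activated infinitely often.

**Definition 3.6**: A deal is *fair* for $(H,\pi)$ if, in every admissible run, all honest players output the secret and all coalitions become informed. Define

$$P_{\rm after}=\sup_{\text{schemes}}\ \min_{H}\ \Pr[\text{the deal is fair for }(H,\pi)\text{ for every }\pi],$$

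$$P_{\rm before}=\sup_{\text{schemes}}\ \min_{(H,\pi)}\ \Pr[\text{the deal is fair for }(H,\pi)].$$

These correspond to coalitions formed after and before the deal.

**Definition 3.7**: A *ranking* is a linear order $\prec$ on the small sets in which $S\subsetneq T$ implies $S\prec T$. It *strands* $(H,\pi)$ if there is a small set $W$, the union of $H$ and zero or more coalitions, such that $W\prec C$ for every coalition $C$ outside $W$.

### 3.2. Assumptions

1. The dealer is honest, acts only once, and does not know the configuration.
2. Fairness must hold in every admissible run. Thus the schedule may depend on the deal, and an informed coalition may stop immediately, later, or never.
3. Until Section 6, players deviate only by stopping as Definition 3.5 allows. Permitting further deviations can only strengthen the impossibility results.

## 4. OUR PROTOCOL

The protocol is specified by a *chain* $\mathcal A_0\subseteq\mathcal A_1\subseteq\dots\subseteq\mathcal A_L$ of upward closed families of nonempty sets, where $L\ge1$ and

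$$\mathcal A_0=\{S:|S|\ge m\},\qquad \mathcal A_1=\{S:|S|>t\}.$$

By convention, $\mathcal A_{L+1}$ contains all nonempty sets. A field element can be shared so that the sets in $\mathcal A_j$ recover it and all other sets learn nothing [10].

Table 1. The dealer's algorithm

> Regard the secret $s$ as an element of a finite field $\mathbb F$ with more than $n$ elements.
>
> - Choose a chain, possibly at random but independently of $s$, and give it to every player.
> - Choose masks $r_0,\dots,r_L\in\mathbb F$ uniformly subject to $r_0+\dots+r_L=s$.
> - For each $j$, independently share $r_j$ according to $\mathcal A_j$.

Table 2. A player's algorithm

> For $j=0,\dots,L$:
>
> - Broadcast your share of $r_j$, labelled as stage $j$.
> - Wait until the senders of the stage $j$ messages you hold, yourself included, form a set in $\mathcal A_j$. Reconstruct $r_j$.
>
> Output $r_0+\dots+r_L$.

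**Protocol Analysis**

This is a scheme. The mask $r_0$ hides the secret from fewer than $m$ players, outputs are always correct, and any $m$ players form a set in every $\mathcal A_j$.

A coalition that cannot compute the next mask alone still needs the current stage to finish. So the players who can be relied on in stage $j$ are

$$W_j=H\cup\bigcup\{C\in\pi: C\notin\mathcal A_{j+1}\}.$$

Note that $W_0=[n]\in\mathcal A_0$. Hence $W_j\notin\mathcal A_j$ implies that $j\ge1$ and that $W_j$ is small.

**Lemma 1.** *If $W_j\in\mathcal A_j$ for all $0\le j\le L$, then every deal using this chain is fair for $(H,\pi)$.*

**Proof** Take an admissible run. Say that stage $j$ *completes* if the players who ever send in it form a set in $\mathcal A_j$. Suppose that $j$ is the first stage that does not complete. Then nobody sends in a later stage.

Let $C\notin\mathcal A_{j+1}$ be a coalition, so that $j<L$. For another possible secret $s'$, there is a sharing of $r_{j+1}+s'-s$ that gives $C$ the same shares as the actual sharing of $r_{j+1}$. Substituting it gives a deal with secret $s'$ that is consistent with every history of the run. So $C$ is never informed.

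All of $W_j$ is therefore activated infinitely often. These players eventually pass the earlier stages and send in stage $j$. Since $W_j\in\mathcal A_j$, the stage completes, a contradiction. Thus all stages complete, the messages determine the secret, and every honest player outputs it. □

The next lemma holds for arbitrary schemes.

**Lemma 2.** *In every run of every scheme:*

1. *No small set is informed initially.*
2. *An informed set stays informed, and its supersets are informed.*
3. *If player $i$ outputs, then $\{i\}$ is informed.*
4. *An uninformed set stays uninformed after a delivery or an activation of one of its own members.*

**Proof** Part (1) follows from privacy. Part (2) holds because extending the history or enlarging the set only removes deals from consideration. For (3), player $i$ gives the same output under every consistent deal with her share, and that output is always correct. For (4), these events have the same result under all consistent deals that agree on the shares of the set, so none of those deals is removed. □

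**Theorem 1.**

- *(a) For every deal of every scheme, there is a ranking such that the deal is unfair for all configurations that the ranking strands.*
- *(b) For every ranking, there is a chain whose deals are fair for all configurations that the ranking does not strand.*

**Proof** Fix a deal. The proof has three steps.

1. For every nonempty family $\mathcal N$ of small sets, there is a run $R(\mathcal N)$ that delivers all messages and in which some member of $\mathcal N$ is never informed. Moreover, every member that is never informed has all its players activated infinitely often.
2. These runs define a ranking that satisfies (a).
3. Every ranking gives a chain that satisfies (b).

For (1), go through the players cyclically. At player $i$'s turn, activate her if she belongs to a currently uninformed member of $\mathcal N$, and deliver any message she sends to everyone at once.

By Lemma 2, the family of uninformed members starts as $\mathcal N$ and can only shrink. It never becomes empty, because a member that justifies an activation is still uninformed after that activation and its deliveries. It therefore stabilises at a nonempty family $\mathcal N^*$. Every player in a member of $\mathcal N^*$ is activated in every cycle.

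For (2), let $\mathcal N_1$ be the family of all small sets. While $\mathcal N_i$ is nonempty, choose an inclusion-minimal member $S_i$ of $\mathcal N_i^*$ and put $\mathcal N_{i+1}=\mathcal N_i\setminus\{S_i\}$. Order the small sets by $S_1\prec S_2\prec\cdots$.

This order is a ranking. If $S_j\subsetneq S_i$ with $j>i$, then $S_j\in\mathcal N_i$, and $S_j$ is never informed in $R(\mathcal N_i)$ by Lemma 2(2). So $S_j\in\mathcal N_i^*$, contradicting the minimality of $S_i$.

Suppose the ranking strands $(H,\pi)$ through $W=S_i$, and consider $R(\mathcal N_i)$. All players of $W$ are activated infinitely often. Each coalition outside $W$ ranks above $S_i$ and so belongs to $\mathcal N_i$. By (1), it either becomes informed or has all its members activated infinitely often. The run is therefore admissible. Since $W\supseteq H$ is never informed, no honest player outputs.

For (3), let the ranking be $S_1\prec\dots\prec S_N$. Put $L=N+1$, and for $1\le j\le L$ let $\mathcal A_j$ consist of $\mathcal A_1$ and the $j-1$ highest ranked small sets. These families are upward closed, and $\mathcal A_L$ contains all nonempty sets.

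If a deal is unfair for $(H,\pi)$, Lemma 1 gives $W_j\notin\mathcal A_j$ for some $1\le j\le N$. Thus $W_j$ is small and $W_j\preceq S_{N-j+1}$. Every coalition $C$ outside $W_j$ lies in $\mathcal A_{j+1}$, so $C\succeq S_{N-j+1}$. Since $C\ne W_j$, we have $W_j\prec C$, and the configuration is stranded. □

Consequently, any scheme can be replaced by Tables 1 and 2 without losing fairness. The dealer simulates an independent deal of the original scheme and uses the chain of its ranking. This replacement need not be efficient. It also shows that $P_{\rm after}$ and $P_{\rm before}$ do not depend on $m$.

## 5. THE OPTIMAL PROBABILITY OF FAIRNESS

### 5.1. Coalitions formed after the deal

Let $M(n,h,q)$ be the maximum size of a family of $h$-subsets of $[n]$ with no $q$ pairwise disjoint members.

**Theorem 2.** *For all $1\le t<m\le n$ and $1\le h\le n$,*

$$P_{\rm after}=\frac{M(n,h,\lceil n/t\rceil)}{\binom nh}.$$

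*A scheme with three stages attains this value.*

**Proof** For the upper bound, fix a deal of any scheme. Let $\mathcal G$ be the family of sets $H$ such that the deal is fair for $(H,\pi)$ for every $\pi$.

Suppose that $H_1,\dots,H_q\in\mathcal G$ are pairwise disjoint. Then $qh\le n\le qt$, so they extend to a partition of $[n]$ into small sets $B_i\supseteq H_i$. Let $B_i$ be the lowest block in the ranking from Theorem 1(a). Let $\pi$ consist of the other blocks and, if it is nonempty, $B_i\setminus H_i$. The ranking strands $(H_i,\pi)$, contradicting $H_i\in\mathcal G$.

Hence $|\mathcal G|\le M(n,h,q)$ for every deal. By averaging, some $H$ lies in $\mathcal G$ with probability at most $M(n,h,q)/\binom nh$.

For the lower bound, the dealer applies a uniformly random permutation of $[n]$ to an extremal family, obtaining $\mathcal F$. She takes $L=2$ and lets $\mathcal A_2$ consist of $\mathcal A_1$ and all supersets of members of $\mathcal F$. Each $H$ lies in $\mathcal F$ with probability $M(n,h,q)/\binom nh$.

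Suppose that $H\in\mathcal F$, and let $\pi$ be arbitrary. Then $W_2=H\in\mathcal A_2$. If $W_1\notin\mathcal A_1$, then $W_1$ and the coalitions outside it partition $[n]$ into small sets, each containing a member of $\mathcal F$. There are at least $q$ of these sets, which is impossible. So Lemma 1 applies. □

The upper bound needs no elaborate scheduler. One can use the run $R(\{B_1,\dots,B_q\})$ and take as honest the set $H_i$ in a block that is never informed. In this run the players simply take turns, and each coalition leaves as soon as it is informed.

**Corollary 1.**

- *(a) $P_{\rm after}=1$ if and only if $h\lceil n/t\rceil>n$.*
- *(b) Let $h\le n/2$. Then $P_{\rm after}=h/n$ if $t\ge n/2$, and $P_{\rm after}>h/n$ if $t<n/2$.*
- *(c) If $t\ge3h$, then $P_{\rm after}=1-\binom{n-q+1}{h}/\binom nh$. For fixed $h$ and $t$, this tends to $1-(1-1/t)^h$.*

**Proof** Part (a) holds because $q$ disjoint $h$-sets exist exactly when $qh\le n$.

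For (b), if $t\ge n/2$ then $q=2$. The Erdős–Ko–Rado theorem [11] states that $M(n,h,2)=\binom{n-1}{h-1}$ for $n\ge2h$. If $t<n/2$ then $q\ge3$, and the sets meeting a fixed pair form a larger permitted family.

For (c), Frankl [13] proved that $M(n,h,q)=\binom nh-\binom{n-q+1}{h}$ whenever $n\ge(2q-1)h-(q-1)$. Here $n>(q-1)t\ge3(q-1)h\ge(2q-1)h$. □

A recent preprint [14] proves, for an absolute constant $n_0$ and all $n\ge\max\{n_0,qh\}$, that

$$M(n,h,q)=\max\left\{\binom nh-\binom{n-q+1}{h},\ \binom{qh-1}{h}\right\}.$$

With that result, Theorem 2 is explicit for all large $n$. Both terms correspond to efficient schemes. Besides a $(t+1)$-out-of-$n$ sharing of $r_2$, the dealer either gives $r_2$ to $q-1$ random players or shares it with threshold $h$ among $qh-1$ random players. Apart from the description of the chain, each share has at most four field elements.

### 5.2. Coalitions formed before the deal

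**Theorem 3.** *Let $h\le t$ and $\theta=h/t$, and let $\Gamma$ denote the gamma function.*

- *(a) $1-P_{\rm before}\le(2t/n)^\theta$.*
- *(b) If $2h\le t$, then $1-P_{\rm before}\ge\frac1{50}(t/n)^\theta$.*
- *(c) For fixed $h<t$, as $n\to\infty$,*
$$1-P_{\rm before}=\bigl(\Gamma(1+\theta)+o(1)\bigr)(t/n)^\theta.$$

*The upper bounds are attained by one scheme that does not depend on $h$. It has $n+2$ stages and uses one field element per player in each.*

**Proof** We prove the upper bounds here and the lower bounds in Appendix A.

The dealer lists the players in a uniformly random order $v_1,\dots,v_n$ and takes $L=n+1$. For $1\le j\le L$, the family $\mathcal A_j$ consists of $\mathcal A_1$ and the sets meeting $\{v_1,\dots,v_{j-1}\}$. These $j-1$ players receive $r_j$ itself, and the others receive Shamir shares of it with threshold $t+1$.

Say that a set *appears* at the position of its first member in the list. If $W_j\notin\mathcal A_j$, then $j\le n$, and $W_j$ is small and avoids $v_1,\dots,v_{j-1}$. Every coalition outside $W_j$ meets $\{v_1,\dots,v_j\}$, and so appears before $H$. By Lemma 1, the deal is therefore fair unless the following event occurs.

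> $E$: the set $H$ and the coalitions that appear after it contain at most $t$ players in total.

For (a), reveal the sets of $\pi\cup\{H\}$ in order of appearance. Before $H$ appears, let $R$ count the players in the unrevealed sets. We claim that $E$ has conditional probability at most $g(\lceil R/t\rceil)$, where

$$g(u)=\prod_{j=2}^{u}(1-\theta/j).$$

This is trivial for $R\le t$. Otherwise let $u=\lceil R/t\rceil\ge2$. Then $E$ requires the next set to be a coalition, which has probability $1-h/R\le1-\theta/u$. That step lowers $\lceil R/t\rceil$ by at most one. Since $g$ is nonincreasing, the claim follows by induction on $R$. Hence

$$\Pr[E]\le g(q)\le\exp\Bigl(-\theta\sum_{j=2}^q\frac1j\Bigr)\le\Bigl(\frac2{q+1}\Bigr)^{\theta}\le\Bigl(\frac{2t}n\Bigr)^\theta .$$

For (c), consider $b$ coalitions of a common size $c$. Revealing their order in the same way, the probability that at most $d$ of them appear after $H$ is

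$$\prod_{j=d+1}^{b}\frac{jc}{jc+h}.\tag{1}$$

Suppose that for some $c<t$ there are $b\ge n^{1-1/(2t)}$ coalitions of size $c$. Taking $d=t$ in (1) gives

$$\Pr[E]=O(b^{-h/(t-1)})=o(n^{-\theta}),$$

because $(1-\frac1{2t})/(t-1)>1/t$.

Otherwise there are $b=(1-o(1))n/t$ coalitions of size exactly $t$. Under $E$, all of them appear before $H$. Taking $d=0$ gives

$$\Pr[E]\le\frac{\Gamma(1+\theta)\,\Gamma(b+1)}{\Gamma(b+1+\theta)}=\bigl(\Gamma(1+\theta)+o(1)\bigr)(t/n)^\theta .$$

Both estimates are uniform over configurations. □

## 6. ADDITION OF UTILITIES AND FALSE MESSAGES

So far a coalition could stop only after becoming informed. We now let it act strategically.

In the *withholding game*, honest players follow Table 2. Each coalition chooses which of its genuine shares to broadcast, and when. All players are activated infinitely often and all messages are delivered. A coalition or honest player *learns* if its own shares and the broadcast shares suffice to reconstruct every mask.

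A coalition that does not learn receives a fixed utility $U^-$. One that learns receives at least $U^-$, and its utility is a nonincreasing function of the set of other learners. This includes the utilities $U^+\ge U>U^-$ of [1].

The *cutoff strategy* of a coalition $C$ follows Table 2 in the stages $j$ with $C\notin\mathcal A_{j+1}$ and sends nothing afterwards.

**Theorem 4.** *For every chain, configuration and schedule, the cutoff strategies form a Nash equilibrium of the withholding game. Everyone learns in this equilibrium whenever the hypothesis of Lemma 1 holds.*

**Proof** Under these strategies, the senders in stage $j$ are exactly $W_j$ if all earlier stages complete. This proves the second statement.

Fix a coalition $C$, and let $c$ be the least $j$ with $C\in\mathcal A_{j+1}$. Whatever $C$ does, the outside senders in stage $j$ are $O_j=W_j\setminus C$ if all earlier stages complete, and there are none otherwise.

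A deviation after which $C$ does not learn cannot be profitable, so consider one after which it learns. All stages before $c$ must then complete. Indeed, if stage $j<c$ did not, no outsider would send a share of $r_{j+1}$, and $C\notin\mathcal A_{j+1}$. Thus $O_j\cup C\in\mathcal A_j$ for $j<c$. The same holds for $j=c$, because $C$ obtains $r_c$.

It follows that under the cutoff strategy the stages before $c$ also complete, and $C$ obtains $r_c$. It knows the later masks from its own shares, so it learns.

Under the cutoff strategy $C$ sends nothing from stage $c$ onwards. By induction on $j\ge c$, each sender in stage $j$ of that run also sends in stage $j$ under the deviation. The earlier masks are public in both runs. So everyone who learns under the cutoff strategy also learns under the deviation, and $C$ gains nothing. □

The fairness guarantees of our schemes were all derived from Lemma 1, so they hold in this equilibrium.

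False messages can be handled by information checking [15], in the polynomial form used in [16]. For each field element $x$ of a share, its holder receives a random polynomial $f$ of degree less than $n$ with $f(0)=x$. Every other player privately receives $(z,f(z))$ for an independent random $z\ne0$. Together these pairs reveal nothing about $x$.

The holder broadcasts $f$ in place of $x$, and receivers consider only her first message in each stage. An altered polynomial passes the check of a player outside her coalition with probability at most $(n-1)/(|\mathbb F|-1)$. Suppose the shares contain $K$ field elements in total. Then, except with probability $\varepsilon\le Kn^2/(|\mathbb F|-1)$, every altered message is rejected by all outsiders and has the effect of silence. The fairness guarantees thus lose at most $\varepsilon$, and for bounded utilities the equilibrium becomes an $O(\varepsilon)$-equilibrium.

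## 7. CONCLUSION AND FUTURE WORK

For error-free asynchronous schemes in which informed coalitions may leave, fairness is governed by a ranking of the small sets of players. This gives the exact optimum against coalitions formed after the deal, and sharp asymptotics for fixed $h<t$ against coalitions formed before it. It also identifies the probability $\frac{k+1}{n}$ as the Erdős–Ko–Rado bound. The following problems remain open:

- Determining how many stages are needed to achieve the rate in Theorem 3.
- Deciding whether that rate improves when coalitions are guaranteed to leave the moment they are informed.
- Extending the normal form to malicious players who leak their shares to coalitions.

## A. PROOF OF THE LOWER BOUNDS IN THEOREM 3

By Theorem 1(a) and averaging over deals, it suffices to give a random configuration that every fixed ranking strands with at least the claimed probability. In particular, a configuration is stranded if $H$ ranks below every coalition.

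Fix a ranking, and let $\mathcal V$ be an initial segment of the $h$-sets in its order. Call a set of size at least $h$ *full* if all its $h$-subsets lie in $\mathcal V$. If $H\in\mathcal V$, $|C|\ge h$ and $C\prec H$, then $C$ is full, because rankings respect inclusion. So, when all coalitions have size at least $h$, it is enough that $H\in\mathcal V$ and no coalition is full.

We use two published facts.

**Fact 1** (Kruskal–Katona, in the form of [17]). Let a family contain a fraction $x$ of the $h$-subsets of a finite set. For $c\ge h$, the fraction of $c$-subsets whose $h$-subsets all belong to the family is at most $x^{c/h}$.

**Fact 2** (the spectrum of the Kneser graph [18]). Let $n\ge2h$. Consider the operator that replaces a function's value at each $h$-set by its average over the $h$-sets disjoint from it. On functions of mean zero, its $L^2$ norm is at most $h/(n-h)$.

**Claim 1.** *If $2h\le t$, then $1-P_{\rm before}\ge\frac1{50}(t/n)^\theta$.*

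**Proof of Claim 1.** First suppose that $q\le10$. Since $qh\le(q-1)t<n$, we can partition $[n]$ into $q$ blocks with sizes between $h$ and $t$. Choose a block uniformly and let $H$ be an $h$-subset of it. The coalitions are the other blocks and any remainder of the chosen block. With probability $1/q\ge1/10$ the chosen block is the lowest, and the configuration is stranded.

Now let $q\ge11$ and $a=\lceil(n-h)/t\rceil$, so that $10\le a\le1.1\,n/t$. Choose $H$ uniformly. Partition the other players uniformly into $a-2$ coalitions of size $t$ and two coalitions whose sizes differ by at most one. These last two have total size in $(t,2t]$, so each has size between $t/2$ and $t$.

Put $y=(4a)^{-\theta}\ge(4a)^{-1/2}$. Since $\binom nh\ge n>2(a-1)$, we have $y\binom nh\ge2$. We may therefore choose $\mathcal V$ with density $x\in[y/4,y/2]$.

Let $x_H$ be the density of $\mathcal V$ among the $h$-subsets of $[n]\setminus H$. Its mean is $x$. Since $h/(n-h)\le1/(2(a-1))$, Fact 2 bounds its variance by $x/(4(a-1)^2)$. Chebyshev's inequality gives

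$$\Pr[x_H>y]\le\frac{x}{(a-1)^2y^2}\le\frac{4a}{(a-1)^2}\,x\le\frac x2 .$$

So with probability at least $x/2\ge y/8$, both $H\in\mathcal V$ and $x_H\le y$ hold.

Condition on such an $H$. By Fact 1 on $[n]\setminus H$, the probability that some coalition is full is at most

$$(a-2)\,y^{1/\theta}+2y^{1/(2\theta)}\le\frac14+\frac1{\sqrt a}<\frac35 .$$

The configuration is therefore stranded with probability at least

$$\frac y{20}\ge\frac{(t/n)^\theta}{20\sqrt{4.4}}\ge\frac1{50}(t/n)^\theta .$$

♦

**Claim 2.** *For fixed $h<t$, we have $1-P_{\rm before}\ge(\Gamma(1+\theta)-o(1))(t/n)^\theta$.*

**Proof of Claim 2.** For large $n$, write $n-h=at+b(t-1)$ with $0\le b<t$. Then $a=n/t-O(1)$. Choose a uniformly random configuration with $a$ coalitions of size $t$ and $b$ of size $t-1\ge h$.

Fix $\gamma>0$. Condition on $H$ being the $i$-th lowest $h$-set, let $\mathcal V$ consist of the lowest $i$ of them, and suppose that

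$$x=i\Big/\binom nh\le\gamma\,(t/n)^\theta .$$

The estimates below are uniform over the ranking and over such $i$.

Let $\kappa$ be the fraction of $t$-subsets of $[n]$ that are full. Fact 1 gives $\kappa\le x^{1/\theta}=O(1/n)$. It also shows that only $o(n^{t-1})$ sets of size $t-1$ are full. This has two consequences.

- With probability $1-o(1)$, none of the $b$ smaller coalitions is full.
- Each player lies in $o(n^{t-1})$ full $t$-sets, since deleting her leaves a full $(t-1)$-set.

Let $Z$ count the full coalitions of size $t$. Given $H$ and any bounded number of other coalitions, a further coalition of size $t$ is full with probability

$$\frac{\kappa\binom nt-o(n^{t-1})}{\binom{n-O(1)}{t}}=\kappa+o(1/n).$$

Hence, for every fixed $r$,

$$\mathbb E[Z(Z-1)\cdots(Z-r+1)]=(a\kappa)^r+o(1).$$

Since $a\kappa\le\gamma^{1/\theta}$ is bounded, the Bonferroni inequalities give $\Pr[Z=0]=e^{-a\kappa}+o(1)$. Thus the conditional probability of being stranded is at least

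$$\exp\bigl(-(n/t)\,x^{1/\theta}\bigr)-o(1).$$

Now average over $i$ and substitute $u=x(n/t)^\theta$. The resulting Riemann sum has mesh $(n/t)^\theta/\binom nh$, which tends to zero. The probability of being stranded is therefore at least

$$(t/n)^\theta\left(\int_0^\gamma e^{-u^{1/\theta}}\,du-o(1)\right).$$

As $\gamma\to\infty$, the integral tends to $\Gamma(1+\theta)$. ♦

Claims 1 and 2 complete the proof of Theorem 3. ∎
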